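\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\thr}{threshold}

\title{A Short Proof of Accurate Double-Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In double-sparse coding, one observes noisy $k$-sparse combinations of the columns of an unknown $n\times m$ matrix, and those columns are themselves $r$-sparse. Nguyen, Wong and Hegde showed how to learn the matrix in polynomial time from $\Ot(mr)$ samples, using a spectral initialization that requires $r=O(\log n)$, followed by projected descent. We give a short, elementary proof of their result. First, the active atoms of a sample rarely overlap, so each atom can be read directly from the data. Initialization thus reduces to counting, and it succeeds with $\Ot(m/k)$ samples for all $r\le n^{1/8}$. Second, one step of their descent algorithm satisfies an exact identity, from which both convergence and control of the spectral norm follow. Neither argument uses fourth moments, eigenvector perturbation or matrix concentration.
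\end{abstract}

\section{Introduction}

\subsection{Motivation}

Sparse coding seeks a dictionary in which every observed signal is a combination of a few atoms. A dense dictionary is expensive to store and apply, so \citet{rubinstein} proposed writing it as $\Phi A^*$, with $\Phi$ a known basis and $A^*$ a matrix with sparse columns.

\citet{nwh}, henceforth NWH, gave the first polynomial-time guarantee for this model. Their main result has two parts, stated as Theorems 2 and 3 and formalized as Theorems 4 and 5. (All references are to the arXiv version.) The first part produces a coarse estimate of $A^*$ with exactly the right support. The second refines it at a geometric rate.

To our knowledge, theirs is the only proof. It adapts the analysis that \citet{agmm} developed for dense dictionaries. It expands two fourth-moment statistics term by term, perturbs singular vectors, verifies a correlation condition for approximate gradients, and proves four concentration estimates, three of them for vectors or matrices. We show that the sparsity of $A^*$ makes this machinery unnecessary.

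\subsection{Our Contributions}

\begin{enumerate}
\item We prove the initialization guarantee with a new algorithm that thresholds the samples and takes a vote. Its analysis needs only Gaussian tails and Chernoff's bound.
\item We prove the descent guarantee for NWH's own algorithm, unchanged and for every $r$. Its analysis needs only the mean, variance and tail of a scalar error term.
\item Both arguments give stronger bounds than the originals; see Table~\ref{tbl}.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Stage & Reference & Range of $r$ & Samples & Squared column error\\
\hline\hline
Initialization & NWH, Theorem 4 & $O^*(\log n)$ & $\Ot(mr)$ & $O^*(1/\log^2 n)$\\
& Theorem~\ref{thm:init} here & $O^*((m/k)^{1/4})$ & $\Ot(m/k)$ & $O(n^{-2/3})$\\
\hline
Descent & NWH, Theorem 5 & any & $\Ot(mr)$ & $O(\sqrt{k/n})$\\
& Theorem~\ref{thm:desc} here & any & $\Ot(mr/k+r^2)$ & $O(k/n)$\\
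\hline
\end{tabular}
\caption{For descent, samples are counted per step and the error is the limiting mean square.}
\label{tbl}
\end{table}

Two details of NWH's formal statements need correction, whatever proof is used. The expectation in their Theorem 5 must be restricted to an event of high probability (Section~\ref{sec:desc}). Their initialization pseudocode can also accept a false atom with inverse-polynomial probability. Our proof does not use that procedure. For completeness, Appendix~\ref{app:tpr} exhibits the failure and proves their Theorem 4 for the procedure with one test corrected.

\subsection{Techniques}

A bounded spectral norm and a lower bound on the nonzero entries force the \emph{rows} of $A^*$ to be sparse. NWH record this fact in their Appendix A. We make it the basis of both stages.

A given atom is active with probability about $q=k/m$. Two atoms near a given coordinate are active together with probability $O(r^4q^2)$, which is much smaller. Seen through a small window, therefore, a nonzero sample is usually a single atom, and only single atoms recur often.

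We find the windows by counting which coordinates fire together. This step is the correlation graph of \citet{deep}, who then recover a \emph{random} support pattern by graph reconstruction. \citet{more} treat deterministic patterns with limited overlaps in quasipolynomial time. \citet{murray} assemble binary expander matrices from non-overlapping pieces of $\Ot(m/k)$ samples. In the present model, different atoms may have nested or identical supports. We separate them by keeping the observations that have many close neighbors, a familiar device in robust estimation \citep[see][]{hsu}.

For descent, we start from the sign-recovery argument of \citet{agmm}, which we reprove. We then show contraction directly, as \citet{schnass} and \citet{chatterji} do for other update rules. Row sparsity converts column-wise error bounds into spectral ones, and this replaces matrix concentration.

\subsection{Paper Organization}

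Section~\ref{sec:setup} gives the model and the results. Sections~\ref{sec:init} and~\ref{sec:desc} treat the two stages, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:aux} proves two auxiliary claims. The main proof does not depend on Appendix~\ref{app:tpr}.

\section{Setup and Main Results}
\label{sec:setup}

\subsection{Notation}

We write $L=\log n$ and take $n$ large. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $v_J$ is $v$ with its entries outside $J$ set to zero, and $\thr_K$ zeroes the entries of magnitude below $K$. An average over samples is written $\Eh$. The notation $\Ot$ hides powers of $L$, and $O^*$ indicates a sufficiently small constant.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\omega(1)}$. The numbers of samples and iterations are at most polynomial in $n$, so we take union bounds over them freely.

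\subsection{Model}

As in NWH, $\Phi$ is orthonormal and can be rotated away. The samples are then independent copies of
\[
y=A^*x+\varepsilon,\qquad A^*=[a_1,\dots,a_m]\in\R^{n\times m}.
\]
Put $R_i=\supp(a_i)$ and $S=\supp(x)$. Atom $i$ is \emph{active} if $i\in S$, and it \emph{covers} the coordinates in $R_i$. We assume the following.
\begin{enumerate}
\item[\textbf{A1}] $n\le m=O(n)$.
\item[\textbf{A2}] $|\ip{a_i}{a_j}|\le\mu/\sqrt n$ for $i\ne j$, where $\mu\sqrt{k/n}=O^*(1/L)$.
\item[\textbf{A3}] $\|a_i\|=1$ and $|R_i|\le r\le n$. Nonzero entries have magnitude at least $\tau=\Omega(1/\sqrt r)$.
\item[\textbf{A4}] $\|A^*\|=O(1)$.
\item[\textbf{B1}] $S$ is uniform given its size, and $|S|\le k=O^*(\sqrt n/L)$. For some $q=\Theta(k/m)$, we have $q\le\Prob[i\in S]=O(q)$ and $\Prob[i,j\in S]=O(q^2)$ for $i\neq j$.
\item[\textbf{B2}] Given $S$, the vector $x_S$ is sub-Gaussian, and its entries on $S$ are pairwise independent with mean $0$ and variance $1$.
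\item[\textbf{B3}] $|x_i|\ge C$ for $i\in S$, where $C\in(0,1]$ is a constant.
\item[\textbf{B4}] $\varepsilon\sim N(0,\sigma^2I)$ is independent of $x$, and $\sigma=O(1/\sqrt n)$. In particular, $\sigma^2=O(q)$.
\end{enumerate}
The algorithms may use $C$, $\tau$ and $q$. The bound on $k$ is the one assumed in NWH's proofs, and the bound on $\mu$ is weaker than their $\mu=O^*(\sqrt n/(kL^3))$.

By B2 and B4, if the vectors $v,w$ depend only on $S$, then w.h.p.
\begin{equation}
\label{eq:tail}
|\ip vx|\le L\|v_S\|,\qquad |\ip w\varepsilon|\le\sigma L\|w\|.
\end{equation}
Appendix~\ref{app:aux} shows that, for the two stages combined, it is enough for the entries of $x$ to be individually sub-Gaussian.

\begin{Definition}
A matrix $A$ is $(\delta,2)$-near to $A^*$ if, after permuting its columns and changing their signs, $\|A_i-a_i\|\le\delta$ for all $i$ and $\|A-A^*\|\le2\|A^*\|$.
\end{Definition}

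We suppress the permutation and the signs from now on. We use two elementary tools, both proved in Appendix~\ref{app:aux}.

\begin{Claim}[Row sparsity]
\label{cl:row}
Let $d\le m$ be the largest number of atoms covering one coordinate. Then $d=O(r)$. If the columns of a matrix $F$ satisfy $\supp(F_i)\subseteq R_i$, then $\|F\|\le\sqrt d\,\max_i\|F_i\|$.
\end{Claim}

\begin{Claim}[Scalar concentration]
\label{cl:bern}
If $\E Z^2\le V=O(1)$ and $|Z|=O(L)$ w.h.p., then the average of $p$ independent copies satisfies $|\Eh Z-\E Z|=O(L\sqrt{V/p}+L^3/p)$ w.h.p.
\end{Claim}

Informally, the results are as follows.

\begin{Theorem}[Initialization, informal]
If $r^4=O^*(m/k)$, then $p=\Ot(m/k)$ samples and $\Ot(mnp)$ time suffice to find, w.h.p., a matrix that has the support of $A^*$ and is $(o(1/L),2)$-near to it.
\end{Theorem}

\begin{Theorem}[Descent, informal]
Started from a correctly supported, $(O^*(1/L),2)$-near matrix, NWH's descent converges geometrically to root-mean-square column error $O(\sqrt{k/n})$. Each step takes $p=\Ot(mr/k+r^2)$ samples and $O(mrp)$ time.
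\end{Theorem}

By B1, the first theorem covers every $r\le n^{1/8}$. In NWH's range $r=O^*(L)$, initialization and $O(L)$ descent steps use $\Ot(m/k)$ samples in total. This is within both their bound $\Ot(mr)$ and their informal per-step bound $\Ot(m+\sigma^2mnr/k)$. For unrestricted $r$, we meet the bound $\Ot(mr)$ of their formal descent theorem.

\section{Stage 1: Initialization}
\label{sec:init}

Define the \emph{window} of a coordinate $l$ by
\[
W_l=\bigcup_{i:\,l\in R_i}R_i,\qquad\text{so that } |W_l|\le dr.
\]
Algorithm~\ref{alg:vote} learns the windows and then keeps the patterns that recur in them. Its operations are thresholding, Hebbian coincidence counting, normalization and comparison, in keeping with NWH's informal requirement of neural plausibility.

\begin{algorithm}[h]
\caption{Threshold and Vote}
\label{alg:vote}
Draw $p=\lceil L^2/q\rceil$ samples. Set $N=pq/2$ and $\nu=n^{-1/3}$.
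\begin{enumerate}
\item \textbf{Threshold.} For each sample let $\bar y=\thr_{C\tau/2}(y)$. Coordinate $l$ \emph{fires} if $\bar y_l\ne0$.
\item \textbf{Count.} Let $\widehat W_l$ be the set of $l'$ such that $l$ and $l'$ both fire in at least $N$ samples.
\item \textbf{Vote.} For each $l$ with $\widehat W_l\neq\emptyset$, every sample in which $l$ fires casts the \emph{ballot}
\[
z=\sgn(\bar y_l)\,\bar y_{\widehat W_l}/\|\bar y_{\widehat W_l}\|.
\]
Elect $z$ if at least $N$ ballots cast at $l$ have the same support as $z$ and lie within $2\nu$ of it.
\item \textbf{Prune.} Scan the elected ballots, keeping $z$ if $|\ip z{z'}|\le1/2$ for all $z'$ kept so far. Return the kept ballots as the columns of $A^0$.
\end{enumerate}
\end{algorithm}

\begin{Theorem}
\label{thm:init}
Assume A1--A4, B1--B4 and $r^4=O^*(m/k)$. Then w.h.p.\ Algorithm~\ref{alg:vote} runs in time $\Ot(mnp)$ and returns a matrix that has the same column supports as $A^*$ and is $(3n^{-1/3},2)$-near to $A^*$.
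\end{Theorem}

Call a sample \emph{crowded at $(l,l')$} if it has two distinct active atoms, one covering $l$ and the other covering a point of $W_l\cup\{l'\}$. The first lemma contains all the probability in the proof.

\begin{Lemma}
\label{lm:count}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every noise entry of every sample has magnitude at most $\sigma L$.
\item[(b)] Every atom is active in at least $3N/2$ and at most $O(N)$ samples.
\item[(c)] For every $(l,l')$, fewer than $N/2$ samples are crowded at $(l,l')$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is the Gaussian tail bound. Each count in (b) is binomial with mean between $2N$ and $O(N)$. At most $d\cdot d(dr+1)=O(r^4)$ pairs of atoms can cause crowding at $(l,l')$, so crowding has probability $O(r^4q^2)\le q/8$. Each count in (c) is therefore binomial with mean at most $N/4$. By Chernoff's bound, each count violates its stated range with probability $e^{-\Omega(N)}=e^{-\Omega(L^2)}$.
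\end{proof}

\begin{Lemma}
\label{lm:view}
Assume (a), and consider a sample that is not crowded at $(l,l')$. Then $l$ fires if and only if some active atom $i$ covers $l$. In that case the firing coordinates in $W_l\cup\{l'\}$ are exactly $R_i$, and $\sgn(\bar y_l)\bar y_{W_l}/\|\bar y_{W_l}\|$ is within $\nu$ of $\sgn(A^*_{li})a_i$.
\end{Lemma}

\begin{proof}
Since $r=O(n^{1/4})$, we have $\sigma L\sqrt r=o(\nu)$, and in particular $\sigma L<C\tau/2$. So a coordinate covered by no active atom never fires.

If an active atom $i$ covers $l$, then $y=x_ia_i+\varepsilon$ on $W_l\cup\{l'\}$. The nonzero entries of $x_ia_i$ have magnitude at least $C\tau$. They survive thresholding with their signs, and the other entries vanish. Thus $\bar y_{W_l}=x_ia_i+\varepsilon_{R_i}$. After normalization, the error is at most $2\|\varepsilon_{R_i}\|/|x_i|\le2\sigma L\sqrt r/C\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
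Assume (a)--(c).

\emph{The windows are correct.} If $l'\in W_l$, some atom covers both $l$ and $l'$. It is active in more than $N$ samples that are not crowded at $(l,l')$, and both coordinates fire in each of them. If $l'\notin W_l$, they fire together only in crowded samples, of which there are fewer than $N/2$. Hence $\widehat W_l=W_l$.

\emph{The vote is correct.} Call a ballot at $l$ \emph{clean} if its sample is not crowded at $(l,l)$. An elected ballot has at least $N$ supporters, so one of them is clean. By Lemma~\ref{lm:view}, the elected ballot has support $R_i$ and is within $3\nu$ of $\pm a_i$, for some $i$. Conversely, fix $i$ and $l\in R_i$. More than $N$ clean ballots at $l$ come from samples in which $i$ is active. They all have support $R_i$ and lie within $\nu$ of $\sgn(A^*_{li})a_i$, so they elect one another.

\emph{The output is near.} Two elected ballots have absolute inner product at least $1-6\nu$ if they belong to the same atom, and at most $\mu/\sqrt n+6\nu<1/2$ otherwise. Pruning therefore keeps exactly one per atom. Claim~\ref{cl:row} gives $\|A^0-A^*\|\le3\nu\sqrt d=o(1)$, while $\|A^*\|\ge1$.

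\emph{Running time.} Counting takes $O(n^2p)$ time. By (b), each coordinate receives $O(dN)=\Ot(r)$ ballots, each with $O(r^2)$ nonzero entries. So voting takes $\Ot(nr^4)$ time and pruning takes $\Ot(mnr^2)$. All three are $\Ot(mnp)$, since $r^4\le p$.
\end{proof}

\section{Stage 2: Descent}
\label{sec:desc}

Algorithm~\ref{alg:desc} is NWH's projected version of the update rule of \citet{agmm}. The iterates have at most $mr$ nonzero entries, so a step costs $O(mrp)$.

\begin{algorithm}[h]
\caption{Projected Descent (NWH)}
\label{alg:desc}
Let $H$ be the $0/1$ support pattern of $A^0$, and let $\circ$ be the entrywise product. For $s=0,\dots,T-1$, draw $p$ fresh samples, encode each as $\hat x=\thr_{C/2}((A^s)^{\top}y)$, and set
\[
A^{s+1}=A^s-\eta\,H\circ\Eh\bigl[(A^s\hat x-y)\sgn(\hat x)^{\top}\bigr].
\]
\end{algorithm}

\begin{Theorem}
\label{thm:desc}
Assume A1--A4 and B1--B4. Let $\eta=c/q$ and $\delta=c'/L$ for sufficiently small constants $c,c'>0$, and let $p\ge(r/q+r^2)L^6$. Suppose that $A^0$ has the correct column supports and is $(\delta,2)$-near to $A^*$. Then there are a constant $\rho\in(0,1/2)$ and an event $\mathcal G$ of high probability, on which every iterate is $(\delta,2)$-near to $A^*$, such that for all $i$ and all $s\le T$,
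\[
\E\bigl[\|A^s_i-a_i\|^2\,\mathbf 1_{\mathcal G}\bigr]\le(1-\rho)^s\|A^0_i-a_i\|^2+O(q^2+r/p).
\]
The last term is $O(k/n)$.
\end{Theorem}

The factor $\mathbf 1_{\mathcal G}$ is implicit in NWH, whose estimates also hold only w.h.p. It cannot be omitted.\footnote{Take $A^*=I$, $k=r=1$, coefficients $\pm1$, no noise, and $A^0=(1+\delta)I$. With probability $m^{-p}$ the whole first batch uses atom 1, and the first diagonal entry $b$ jumps to magnitude $\Omega(m/L)$. Each later step makes $|b|$ at least a constant times its square with probability at least $1/2$. This doubly exponential growth overwhelms the factor $m^{-p}2^{-s}$.}

We analyze one step. Condition on the current iterate $B=[b_1,\dots,b_m]$, and assume that it is $(\delta,2)$-near to $A^*$ with $\supp(b_i)\subseteq R_i$. Then $\|B\|\le3\|A^*\|=O(1)$. Write $\Delta=B-A^*$, and let $\Delta^+$ be the error after the step. For each $i$, put $J=S\setminus\{i\}$ and define
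\[
\zeta_i=\sgn(x_i)\bigl[(b_ib_i^{\top}-I)(A^*x_J+\varepsilon)+B(B^{\top}y)_J\bigr],
\qquad
\theta_i=\eta\,\Eh|x_i|,
\qquad
F_i=\eta\,(\Eh\zeta_i)_{R_i}.
\]
The vector $\zeta_i$ collects the interference from the noise and from the other atoms.

\begin{Lemma}
\label{lm:id}
W.h.p., for every $i$,
\begin{equation}
\label{eq:id}
\Delta_i^+=(1-\theta_i)\Delta_i-\theta_i\ip{a_i}{\Delta_i}\,b_i-F_i.
\end{equation}
\end{Lemma}

\begin{proof}
We have $\ip{b_i}y-x_i=\ip vx+\ip{b_i}\varepsilon$, where $v=(A^{*\top}a_i-e_i)+A^{*\top}\Delta_i$. Here
\[
\|v_S\|\le\mu\sqrt{k/n}+\|A^*\|\delta=O^*(1/L).
\]
By \eqref{eq:tail}, w.h.p.\ $|\ip{b_i}y-x_i|<C/2$ for all $i$ and all samples. Then $\sgn(\hat x)=\sgn(x)$ and $\hat x=(B^{\top}y)_S$. Separating atom $i$ from the rest gives
\[
(B\hat x-y)\sgn(\hat x_i)=|x_i|\,(b_ib_i^{\top}-I)a_i+\zeta_i.
\]
The vector $(b_ib_i^{\top}-I)a_i=\Delta_i+\ip{a_i}{\Delta_i}b_i$ is supported in $R_i$. Averaging and restricting to $R_i$ gives \eqref{eq:id}.
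\end{proof}

\begin{Lemma}
\label{lm:err}
Let $\rho=cC/4$. For every $i$, we have $\E\|F_i\|^2=O(q^2+r/p)$. Moreover, w.h.p.,
\[
2\rho\le\theta_i\le\tfrac12
\qquad\text{and}\qquad
\|F_i\|=O\Bigl(q+\frac1{\sqrt r\,L^2}\Bigr).
\]
\end{Lemma}

\begin{proof}
We have $Cq\le\E|x_i|=O(q)$ and $\E x_i^2=O(q)$. Claim~\ref{cl:bern} gives $\Eh|x_i|=\E|x_i|+o(q)$ w.h.p. This proves the bounds on $\theta_i$ when $c$ is small.

For $F_i$, the key fact is that every fixed $v\in\R^m$ satisfies
\begin{equation}
\label{eq:pair}
\E\bigl[\mathbf 1_{i\in S}\|v_J\|^2\bigr]=\sum_{j\ne i}\Prob[i,j\in S]\,v_j^2=O(q^2)\|v\|^2.
\end{equation}
Fix a unit vector $w$. The vectors $w'=(b_ib_i^{\top}-I)w$, $f=A^{*\top}w'$, $g=B^{\top}w$ and $h=B^{\top}a_i$ are fixed and have norm $O(1)$. In terms of them,
\[
Z:=\ip w{\zeta_i}=\sgn(x_i)\bigl[\ip{f_J}x+\ip{w'}\varepsilon+\ip{Bg_J}y\bigr].
\]
This vanishes unless $i\in S$. Given such an $S$, pairwise independence yields $\E[\sgn(x_i)x_j\mid S]=0$ for $j\ne i$, and so
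\[
\E[Z\mid S]=\E\bigl[|x_i|\bigm|S\bigr]\,\ip{g_J}{h_J},
\qquad
\E[Z^2\mid S]=O\bigl(\|f_J\|^2+\sigma^2+\|g_J\|^2\bigr).
\]
The first quantity has magnitude at most $\|g_J\|^2+\|h_J\|^2$. By \eqref{eq:pair} and $\sigma^2=O(q)$, both $|\E Z|$ and $\E Z^2$ are $O(q^2)$. As $w$ was arbitrary, $\|\E\zeta_i\|=O(q^2)$ and each coordinate of $\zeta_i$ has second moment $O(q^2)$. Therefore
\[
\E\|F_i\|^2=\eta^2\,O(q^4+rq^2/p)=O(q^2+r/p).
\]
Finally, take $w=e_l$ for each $l\in R_i$. By \eqref{eq:tail}, $|Z|=O(L)$ w.h.p. Claim~\ref{cl:bern} and the choice of $p$ give, w.h.p.,
\[
\|F_i\|\le\eta\,O\Bigl(q^2+\sqrt r\Bigl(\frac{Lq}{\sqrt p}+\frac{L^3}p\Bigr)\Bigr)=O\Bigl(q+\frac1{\sqrt r\,L^2}\Bigr).\qedhere
\]
\end{proof}

Call the step \emph{good} if the high-probability conclusions of both lemmas hold. We now read \eqref{eq:id} for a good step, first by columns and then as a matrix identity.

\subsection{Contraction}

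The matrix $(1-\theta_i)I-\theta_ia_ia_i^{\top}$ has eigenvalues $1-\theta_i$ and $1-2\theta_i\ge0$. Substituting $b_i=a_i+\Delta_i$ in \eqref{eq:id} therefore gives
\begin{equation}
\label{eq:contract}
\|\Delta_i^+\|\le(1-\theta_i+\theta_i\delta)\|\Delta_i\|+\|F_i\|\le(1-\rho)\|\Delta_i\|+\|F_i\|.
\end{equation}
Since $\|F_i\|=o(1/L)$, it follows that $\|\Delta_i^+\|\le\delta$.

\subsection{Nearness}

In matrix form, \eqref{eq:id} reads $\Delta^+=\Delta\diag(1-\theta_i)-B\diag(\theta_i\ip{a_i}{\Delta_i})-F$. Using both $d\le m$ and $d=O(r)$ in Claim~\ref{cl:row}, we get $\|F\|=O(q\sqrt m+L^{-2})=o(1)$. Hence
\[
\|\Delta^+\|\le(1-2\rho)\cdot2\|A^*\|+\delta\|B\|+o(1)\le2\|A^*\|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:desc}]
Let $\mathcal G_s$ be the event that the first $s$ steps are good, and let $\mathcal G=\mathcal G_T$. A good step preserves all our assumptions on $B$, so $\mathcal G$ holds w.h.p.\ by induction. Write $\Delta^s=A^s-A^*$. By \eqref{eq:contract} and convexity of the square,
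\[
\mathbf 1_{\mathcal G_{s+1}}\|\Delta_i^{s+1}\|^2\le\mathbf 1_{\mathcal G_s}\bigl((1-\rho)\|\Delta_i^s\|^2+\|F_i\|^2/\rho\bigr).
\]
On $\mathcal G_s$, Lemma~\ref{lm:err} bounds the expectation of $\|F_i\|^2$, given the past, by $O(q^2+r/p)$. Take expectations, sum the geometric series, and use $\mathcal G\subseteq\mathcal G_s$. Finally, $r/p\le q=O(k/n)$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Both guarantees for double-sparse coding follow from two facts: each coordinate belongs to few atoms, and two given atoms are rarely active together. The descent analysis holds for every $r$, whereas the vote needs $r^4k/m$ to be small. We do not know whether an equally simple initialization exists when most windows are crowded.

\appendix

\section{Auxiliary Claims}
\label{app:aux}

\begin{proof}[Proof of Claim~\ref{cl:row}]
A row with $d$ nonzero entries has squared norm at least $d\tau^2$ and at most $\|A^*\|^2$. So $d=O(r)$. By Cauchy--Schwarz in each row,
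\[
\|Fw\|^2\le d\sum_{l,i}F_{li}^2w_i^2\le d\,\max_i\|F_i\|^2\,\|w\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:bern}]
Bernstein's inequality states that if $|Z|\le K$ and $\E Z^2\le V$, then
\begin{equation}
\label{eq:bern}
\Prob\bigl[|\Eh Z-\E Z|\ge\lambda\bigr]\le2\exp\Bigl(-\frac{p\lambda^2}{2V+4K\lambda/3}\Bigr).
\end{equation}
Apply it to $Z\mathbf 1_{|Z|\le K}$ with $K=O(L)$ and exponent $-L^2$. W.h.p.\ the truncation changes no sample. It changes the mean by at most $(V\,\Prob[|Z|>K])^{1/2}=n^{-\omega(1)}$.
\end{proof}

The next two remarks show that our combined result holds under the most literal reading of NWH's hypotheses.

\paragraph{Entrywise sub-Gaussian codes.}
NWH's proofs treat $x_S$ as a sub-Gaussian vector, as B2 does. When $r^4=O(m/k)$, entrywise tails suffice for us. Every $v$ to which Section~\ref{sec:desc} applies \eqref{eq:tail} is supported in a fixed set $Q$ of $O(r^3)$ atoms, namely those meeting one window. We have $\Prob[|S\cap Q|\ge t]\le(|Q|k/m)^t=n^{-\Omega(t)}$. So w.h.p.\ $|S\cap Q|\le L^{1/2}$ and $\|x\|_\infty\le L^{3/4}$, and Cauchy--Schwarz gives \eqref{eq:tail}.

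\paragraph{Assumption A4.}
NWH's Theorem 4 lists only A1--A3, with $r=O^*(L)$ and $\mu/\sqrt n=O(L^{-3})$. In that regime A4 is automatic. Gershgorin's theorem for the atoms covering one coordinate gives $d\tau^2\le1+d\mu/\sqrt n$, so $d=O(r)$. Applied to all the atoms, it gives $\|A^*\|^2\le1+dr\mu/\sqrt n=O(1)$.

\section{Truncated Pairwise Reweighting}
\label{app:tpr}

This appendix concerns NWH's own initialization. We assume $r=O^*(L)$ and $\mu=O^*(\sqrt n/(kL^3))$. We also take the nonzero coefficients to be independent given $S$, as their fourth-moment computation does.

The procedure repeatedly picks two samples $u=A^*\alpha+\varepsilon_u$ and $v=A^*\alpha'+\varepsilon_v$ from a pool of size $p_1$. Let $\widehat M=\Eh[\ip yu\ip yv\,yy^{\top}]$, averaged over $p_2$ other samples, and let $\hat e_1\ge\hat e_2\ge\cdots$ be its sorted diagonal. There are two tests, with constants $c_1,\dots,c_4$.
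\begin{enumerate}
\item[(i)] For some $r'\le r$, $\hat e_{r'}\ge c_1q/r$ and $\hat e_{r'+1}<c_2(r/L^2)\hat e_{r'}$. Let $\widehat R$ index the $r'$ largest diagonal entries. (The pseudocode prints $r$ here. The example below applies to either reading.)
\item[(ii)] The largest singular value of $\widehat M_{\widehat R,\widehat R}$ is at least $c_3q$, and the second is below $c_4q/L$.
\end{enumerate}
If both tests pass, the top singular vector of $\widehat M_{\widehat R,\widehat R}$ is kept, unless up to sign it is within $1/L$ of an earlier one. The procedure stops when it has $m$ vectors.

Put $\xi=\mu\sqrt{k/n}+\sigma$. For $1\le t\le L$, call $u$ \emph{$t$-typical} if
\[
\|\alpha\|_\infty\le t,\qquad\|A^{*\top}u-\alpha\|_\infty\le t\xi,\qquad\|u\|^2=O(k+t^2).
\]
A sub-Gaussian vector in $\R^j$ has norm $O(\sqrt j+t)$ except with probability $e^{-t^2}$. Together with the scalar tail bounds, this shows that a sample is $t$-typical except with probability $O(m)e^{-\Omega(t^2)}$.

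\begin{Lemma}
\label{lm:M}
Let $u,v$ be fixed and $t$-typical, and let $p_2\ge mL^{22}$. Put $\kappa_i=\E x_i^4=\Theta(q)$ and $\gamma_t=t^2\xi+q(k+t^2)+L^{-3}$. Then w.h.p.
\[
\Bigl\|\widehat M-\sum_i\kappa_i\alpha_i\alpha_i'\,a_ia_i^{\top}\Bigr\|=O(q\gamma_t).
\]
\end{Lemma}

\begin{proof}
Write $y=Gz$ with $G=[A^*\ I]$ and $z=(x,\varepsilon)$. Put $\beta=G^{\top}u$, $\beta'=G^{\top}v$ and $Q_{ij}=\E z_i^2z_j^2$. Then $\E\widehat M=GPG^{\top}$, where
\[
P_{ii}=\sum_jQ_{ij}\beta_j\beta'_j,\qquad P_{ij}=Q_{ij}(\beta_i\beta'_j+\beta'_i\beta_j)\quad(i\ne j).
\]
Every $Q_{ij}$ is $O(q^2)$, except $Q_{ii}=\kappa_i$ for $i\le m$. The small entries contribute a matrix of norm $O(q^2\|\beta\|\|\beta'\|)=O(q^2(k+t^2))$; here we bound the off-diagonal part by its Frobenius norm. Also $|\beta_i\beta_i'-\alpha_i\alpha_i'|\le3t^2\xi$ for $i\le m$. This proves the estimate for $\E\widehat M$.

Next, $\Prob[|S\cap\supp\alpha|\ge L]\le(k^2/m)^L=n^{-\omega(1)}$. So w.h.p.\ $\|\beta_S\|\le t\sqrt L+t\xi\sqrt k=O(L^{3/2})$, and \eqref{eq:tail} gives $|\ip yu|\le L^3$. Likewise $|\ip yv|\le L^3$ and $\|y\|^2=O(kL^2)$ w.h.p. Truncate each summand $Z$ of $\widehat M$ to these events, which changes its mean by $n^{-\omega(1)}$. Then
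\[
\|Z\|=O(kL^8),\qquad \|\E Z^2\|\le O(kL^{14})\,\|\E yy^{\top}\|=O(kqL^{14}).
\]
Inequality \eqref{eq:bern} holds for symmetric $n\times n$ matrices, with spectral norms and with prefactor $2n$ \citep{tropp}. Apply it with $\lambda=q/L^3$.
\end{proof}

\subsection{A False Atom}

Let $A^*$ be block diagonal, each block having the orthonormal columns
\[
\tfrac12(1,1,1,1),\quad\tfrac1{\sqrt2}(1,-1,0,0),\quad\tfrac12(1,1,-1,-1),\quad\tfrac1{\sqrt2}(0,0,1,-1).
\]
Take $k=2$ and $\sigma=0$, with a symmetric, discrete, unbounded coefficient law satisfying B2 and B3. Let $t$ be a large constant in its support. With probability $\Omega(m^{-4})$, the first pair is $u=t(a_1+a_2)$ and $v=t(a_1-a_2)$.

By Lemma~\ref{lm:M}, $\widehat M=\kappa_1t^2(a_1a_1^{\top}-a_2a_2^{\top})+O(q/L^3)$. The main term has diagonal $\frac14\kappa_1t^2(-1,-1,1,1,0,\dots,0)$, and its restriction to $\{3,4\}$ has rank one. Whatever the constants $c_j$, both tests pass once $t$ is large. The procedure then keeps a vector close to $\pm(e_3+e_4)/\sqrt2$, which is at distance more than $0.7$ from every $\pm a_i$. Its failure probability is thus $\Omega(n^{-4})$ rather than $n^{-\omega(1)}$.

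\subsection{The Corrected Test}

Truncation hid the second shared atom. It suffices to apply test (ii) to the whole matrix, as \citet{agmm} do. Like NWH's Theorem 4, the next statement makes no claim about running time.

\begin{Theorem}
Apply test (ii) to $\widehat M$ in place of $\widehat M_{\widehat R,\widehat R}$, with suitable constants $c_j$. If $p_1\ge4L^2/q$ and $p_2\ge mL^{22}$, then w.h.p.\ the procedure returns a correctly supported matrix that is $(O^*(1/L),2)$-near to $A^*$.
\end{Theorem}

\begin{proof}
Let $t_0=K\sqrt L$ for a large constant $K$. Then $\gamma_L=O^*(1/L)$ and $\gamma_{t_0}=O^*(1/L^2)$. W.h.p.\ every pool sample is $L$-typical, and Lemma~\ref{lm:M} holds for all $t$-typical pairs with $t\in\{t_0,L\}$.

Each atom shared by $u$ and $v$ has weight $\omega_i=\kappa_i\alpha_i\alpha_i'$ with $|\omega_i|\ge C^2q$. The Gram matrix of the shared atoms is within $k\mu/\sqrt n=o(1)$ of the identity. So the main term in Lemma~\ref{lm:M} has one nonzero singular value per shared atom, each at least $C^2q/2$. By Weyl's inequality, test (ii) passes exactly when a single atom $i$ is shared. In that case $\widehat M=\omega_ia_ia_i^{\top}+O^*(q/L)$.

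Suppose that (i) also passes. Its first condition forces $\omega_i>0$ and $\widehat R\subseteq R_i$. Any two diagonal entries in $R_i$ have ratio at least $\tau^2/4>c_2r/L^2$, so its second condition forces $\widehat R=R_i$. A perturbation of norm $e\le\omega_i/4$ moves the top singular vector of $\omega_ia_ia_i^{\top}$ by $O(e/\omega_i)$, by the Davis--Kahan theorem. The candidate is therefore within $O^*(1/L)<\min\{\tau,1/(2L)\}$ of $\pm a_i$. Hence its support is $R_i$, and it is kept exactly when atom $i$ is new.

Conversely, suppose that a $t_0$-typical pair shares only atom $i$ and has $\omega_i>0$. The error is then $O^*(q/L^2)$, so (i) passes with $r'=|R_i|$. W.h.p.\ the pool has at least $2L^2$ samples in which $i$ is active; split them into disjoint pairs. In each pair, the signs of $\alpha_i$ and $\alpha_i'$ agree with probability at least $1/2$. Another atom is shared with probability $O(k^2/m)$, and typicality fails with probability $O(m/q)e^{-\Omega(t_0^2)}=o(1)$. The pairs are independent, so w.h.p.\ one of them is suitable.

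Thus every atom is eventually found. Claim~\ref{cl:row} bounds the spectral error by $O(\sqrt r/L)=o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2014a)]{deep}
S.~Arora, A.~Bhaskara, R.~Ge and T.~Ma.
Provable bounds for learning some deep representations.
In \emph{ICML}, 2014. arXiv:1310.6343.

\bibitem[Arora et~al.(2014b)]{more}
S.~Arora, A.~Bhaskara, R.~Ge and T.~Ma.
More algorithms for provable dictionary learning.
arXiv:1401.0579, 2014.

\bibitem[Arora et~al.(2015)]{agmm}
S.~Arora, R.~Ge, T.~Ma and A.~Moitra.
Simple, efficient, and neural algorithms for sparse coding.
In \emph{COLT}, pages 113--149, 2015. arXiv:1503.00778.

\bibitem[Chatterji and Bartlett(2017)]{chatterji}
N.~S. Chatterji and P.~L. Bartlett.
Alternating minimization for dictionary learning: local convergence guarantees.
arXiv:1711.03634, 2017.

\bibitem[Hsu and Sabato(2016)]{hsu}
D.~Hsu and S.~Sabato.
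Loss minimization and parameter estimation with heavy tails.
\emph{Journal of Machine Learning Research}, 17(18):1--40, 2016.

\bibitem[Murray and Tanner(2020)]{murray}
M.~Murray and J.~Tanner.
Encoder blind combinatorial compressed sensing.
arXiv:2004.05094, 2020.

\bibitem[Nguyen et~al.(2017)]{nwh}
T.~V. Nguyen, R.~K.~W. Wong and C.~Hegde.
Provably accurate double-sparse coding.
arXiv:1711.03638, 2017. Journal version: \emph{Journal of Machine Learning Research}, 20(141):1--43, 2019.

\bibitem[Rubinstein et~al.(2010)]{rubinstein}
R.~Rubinstein, M.~Zibulevsky and M.~Elad.
Double sparsity: learning sparse dictionaries for sparse signal approximation.
\emph{IEEE Transactions on Signal Processing}, 58(3):1553--1564, 2010.

\bibitem[Schnass(2015)]{schnass}
K.~Schnass.
Convergence radius and sample complexity of ITKM algorithms for dictionary learning.
arXiv:1503.07027, 2015.

\bibitem[Tropp(2012)]{tropp}
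J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\end{thebibliography}

\end{document}
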